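\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}[proposition]{Assumption}

\title{A short proof that denoisers learn data statistics from easy to hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bardone, Merger and Goldt found that a one-neuron denoiser trained by projected SGD learns a covariance spike from a quasi-linear number of samples, needs a cubic number for a spike in the fourth cumulant, and learns both quickly when their latent variables are correlated. Their proofs import two long analyses of online SGD. We give a short, self-contained proof of this simplicity bias and of the thresholds set by the diffusion information exponent. For the positive results we multiply out the normalisations of the weight vector and bound their product once. For the negative results we use that normalising can only shrink an overlap. The single-spike thresholds then need only second moments, and carry no logarithmic loss for exponents of three or more. Some of the original statements are false as printed; we amend them and justify each amendment by a counterexample.
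\end{abstract}

\section{Introduction}

Neural networks tend to use the low-order statistics of their inputs before the higher-order ones \cite{RIG}. Bardone, Merger and Goldt \cite{BMG} observed this \emph{distributional simplicity bias} in diffusion models and explained it in a solvable case. Their main theorem has two parts. With one planted direction, an integer $k$, the \emph{diffusion information exponent}, fixes the sample complexity of projected SGD (their Propositions 4.3 and 4.4). With two directions, pair-wise statistics are learnt long before fourth-order ones unless the latent variables are correlated (their Proposition 4.6).

The first part is deduced from Theorems 1.3 and 1.4 of Ben Arous, Gheissari and Jagannath \cite{BGJ}, and the second from Propositions 3 and 4 of Bardone and Goldt \cite{BG}. The method of \cite{BGJ} expands the projection onto the sphere at every step and controls the resulting errors against the drift, using $4+\eps$ moments. It then solves difference inequalities for the search phase and proves a law of large numbers for the descent phase. Later treatments streamline this scheme but keep the step-by-step expansion \cite{DNGL,BPZ,TME}. The closest in aim is that of Ren and Lee \cite{RL}, who package it into stochastic Gr\"onwall lemmas that take high-probability bounds on each step's error as input. Recent work on denoisers still obtains the thresholds by appeal to \cite{BGJ}; see \cite{Wang}.

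Our \textbf{main contribution} is a proof of both parts from two lemmas of a few lines each.
\begin{enumerate}
\item For recovery, an exact identity collects all projections into one factor, which is close to $1$ by Markov's inequality. What remains, for a single spike, is a monotone sequence, so search and descent need no separate treatment (Section~\ref{sec:single}).
\item For failure, we discard the projection and stop a quadratic Lyapunov function at a suitable level.
\item The same two lemmas give the simplicity bias (Section~\ref{sec:two}). They do so without the conditions in \cite{BMG} on the third Hermite coefficient, on matching initial signs, and on polynomial growth of the sample size.
\end{enumerate}
No result about SGD is quoted. Section~\ref{sec:amend} lists the places where the printed statements have to be corrected. The separate result of \cite{BMG} on unconstrained SGD is not considered here.

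The ingredients have precedents. Postponing the normalisation is standard for Oja's algorithm, where the update is linear \cite{JJKNS}, and projection factors are also tracked in \cite{ABM}. The use of Doob's inequality for the noise along a spike comes from \cite{BGJ}, and stopped Lyapunov functions are classical \cite{Kushner}. Ratios of coordinates in which the spherical term cancels appear in \cite{LJ,RL}. A rate $d^{k-1}$ without logarithms is obtained for a related model in \cite{Bruna}. For large steps we use that gradient noise inflates the norm, a mechanism that underlies the lower bounds of \cite{BS} for unconstrained SGD.

\section{Setup for the analysis}

\subsection{Input distribution}

Fix a diffusion time $t>0$. The denoiser sees $x=e^{-t}x(0)+\sqrt{1-e^{-2t}}\,z'$, where $x(0)\in\R^d$ is a data point and $z'$ is standard Gaussian. In the \emph{single-spike model}, the likelihood ratio of $x$ with respect to $\mathcal N(0,I)$ is a fixed function $L(v\cdot x)$, for a unit vector $v$. In the \emph{mixed cumulant model},
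\begin{equation}\label{eq:mcm}
x=\sqrt{\beta_u}\,\lambda u+\sqrt{\beta_v}\,\nu v+z,\qquad z\sim\mathcal N(0,I-\beta_vvv^\top).
\end{equation}
Here $u,v$ are orthonormal, $\lambda$ is standard Gaussian, $\nu$ is a uniform sign, and the pair $(\lambda,\nu)$ has a fixed joint law and is independent of $z$. Noising preserves this form and multiplies $\beta_u,\beta_v$ by $e^{-2t}$. We therefore let \eqref{eq:mcm} describe the noised input, with $\beta_u>0$ and $0<\beta_v<1$.

\subsection{Denoiser and learning algorithm}

The score is modelled by $-x-\sigma(w\cdot x)w$ with $\|w\|=1$. After Gaussian integration by parts, the denoising loss is $\mathcal L=-\E\Psi(w\cdot x)$ up to a constant, where
\[
\Psi'(y)=F(y):=\sigma''(y)-\sigma'(y)\sigma(y)-\sigma(y)-y\sigma'(y).
\]
The algorithm of \cite{BMG} starts from a uniform $w_0\in\mathbb S^{d-1}$ and makes $n$ steps with independent samples $x_\tau$:
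\begin{equation}\label{eq:sgd}
w_{\tau+1}=\frac{w_\tau+\eta g_\tau}{\|w_\tau+\eta g_\tau\|},\qquad
g_\tau=F(w_\tau\cdot x_\tau)\,(I-w_\tau w_\tau^\top)x_\tau .
\end{equation}
Thus $g_\tau$ is minus the spherical gradient, with the sign derived in the appendix of \cite{BMG}.

Let $\Pi w=v\cdot w$ for one spike and $\Pi w=(u\cdot w,v\cdot w)$ for two, and call $\alpha_\tau=\Pi w_\tau$ the overlap. In both settings there will be a \emph{drift} $f$ and a constant $C$, independent of $d$, such that
\begin{equation}\label{eq:mom}
\E[\Pi g_\tau\mid w_\tau]=f(\alpha_\tau),\qquad
\E[|\Pi g_\tau|^2\mid w_\tau]\le C,\qquad
\E[\|g_\tau\|^2\mid w_\tau]\le Cd .
\end{equation}
Limits are taken as $d\to\infty$, in probability. Since overlaps are bounded, their limits also hold in every $L^p$, $1\le p<\infty$.

\section{Analysis of score denoising}

Since $g_\tau\perp w_\tau$, the denominator in \eqref{eq:sgd} equals $(1+\eta^2\|g_\tau\|^2)^{1/2}\ge1$. Let
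\[
R_\tau=\prod_{i<\tau}(1+\eta^2\|g_i\|^2)^{1/2}.
\]
Then $R_{\tau+1}w_{\tau+1}=R_\tau w_\tau+\eta R_\tau g_\tau$. Summing gives the exact decomposition
\begin{equation}\label{eq:key}
R_\tau\alpha_\tau=Y_\tau+M_\tau,\qquad
Y_\tau=\alpha_0+\eta\sum_{i<\tau}R_if(\alpha_i),\qquad
M_\tau=\eta\sum_{i<\tau}R_i\bigl(\Pi g_i-f(\alpha_i)\bigr).
\end{equation}
When $\eta\ll1/\sqrt{nd}$, we will see that $R_n\to1$ and that $M$ stays much smaller than $\alpha_0$ during the whole run. Recovery then reduces to a deterministic argument about $Y$.

\subsection{The information exponent sets the cost of a single spike}\label{sec:single}

For one spike, $\mathcal L$ depends only on $\alpha$, and $f(\alpha)=-(1-\alpha^2)\mathcal L'(\alpha)$. The diffusion information exponent $k$ is the order of the first non-constant Taylor term of $\mathcal L$ at $0$. In terms of Hermite coefficients, it is the least $k\ge1$ with $c^L_kc^F_{k-1}\ne0$.

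\begin{assumption}\label{as:single}
The bounds \eqref{eq:mom} hold. The drift $f$ is continuous, positive on $(0,1)$, and satisfies $f(\alpha)=c_*\alpha^{k-1}+O(|\alpha|^k)$ with $c_*>0$.
\end{assumption}

This follows from Assumptions 4.1 and 4.2 of \cite{BMG} for a loss of exponent $k$. The first gives the sign of $f$. The second bounds the centred gradient, and gives \eqref{eq:mom} because the population gradient is bounded. Set
\[
T_1=1,\qquad T_2=\log d,\qquad T_k=d^{k/2-1}\quad(k\ge3).
\]

\begin{proposition}[Positive result]\label{prop:pos}
Let Assumption~\ref{as:single} hold and let $T_k/n\ll\eta\ll1/\sqrt{nd}$. Then $\alpha_n\to1$ conditionally on $\alpha_0>0$, and unconditionally if $k=1$. If $f<0$ on $(-1,0)$, as happens for symmetric data, then $|\alpha_n|\to1$ unconditionally.
\end{proposition}

\begin{proposition}[Negative result]\label{prop:neg}
Let Assumption~\ref{as:single} hold, and suppose that
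\begin{equation}\label{eq:short}
n\eta\ll T_k,\qquad
n\eta^2d=\begin{cases}O(\log d)&k\le2,\\ O(1)&k\ge3.\end{cases}
\end{equation}
Then $\max_{\tau\le n}|\alpha_\tau|\to0$. In particular, this holds if $k\le2$, $n\ll dT_k$ and $\eta=O(1/d)$, and if $k\ge3$, $n\ll d^{k-1}$ and $\eta=O(1/\sqrt{nd})$.
\end{proposition}

Both proofs are in Appendix~\ref{app:single}. The window in Proposition~\ref{prop:pos} is non-empty exactly when $n\gg dT_k^2$, that is, when $n\gg d$, $n\gg d\log^2d$ or $n\gg d^{k-1}$. For $k\ge3$ the two thresholds therefore match. A lone fourth-cumulant spike has $k=4$ and threshold $d^3$.

\subsection{Simplicity bias with two spikes}\label{sec:two}

\begin{assumption}\label{as:two}
The activation $\sigma$ has bounded derivatives of orders one, two and three, and $c_1^F=\E[GF(G)]>0$ for $G\sim\mathcal N(0,1)$.
\end{assumption}

\begin{proposition}[Simplicity bias]\label{prop:mcm}
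Run \eqref{eq:sgd} on the model \eqref{eq:mcm} under Assumption~\ref{as:two}.
\begin{enumerate}
\item If $\lambda$ and $\nu$ are independent, $\eta\to0$ and $n\ll\min(d/\eta^2,d^3)$, then $\max_{\tau\le n}|v\cdot w_\tau|\to0$.
\item For every joint law of $(\lambda,\nu)$ there are constants $K,\iota>0$ such that the following holds with probability tending to one whenever $K(\log d)/n\le\eta\ll1/\sqrt{nd}$. There is a time $\tau_*\le n$ at which
\[
|u\cdot w_{\tau_*}|\ge\iota,\qquad\text{and also}\quad|v\cdot w_{\tau_*}|\ge\iota\ \text{ if }\ \E[\lambda\nu]\ne0 .
\]
Moreover, $|\alpha_\tau|\ge2\iota$ for all $\tau\in[\tau_*,n]$. If the latent variables are independent and $n\ll d^3$, then $|u\cdot w_\tau|\ge\iota$ on this whole interval.
\end{enumerate}
\end{proposition}

The proof is in Appendices~\ref{app:mcm} and~\ref{app:large}. Any $n\gg d\log^2d$ thus suffices for $u$. The spike $v$ needs at least order $d^3$ samples with independent latent variables, and is found together with $u$ when they are correlated. Item 2 remains true conditionally on matching initial signs, as it is phrased in \cite{BMG}, because that event has probability $1/2$.

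\subsection{Relation to the printed statements}\label{sec:amend}

Apart from weakening hypotheses, we depart from the wording of \cite{BMG} in five places. Appendix~\ref{app:amend} shows that the unamended claim is false in each.
\begin{enumerate}
\item[(a)] \emph{Smallest step.} The printed positive results ask only for $n\eta\gg1$. We ask for $n\eta\gg T_k$, or $n\eta\ge K\log d$ with two spikes. Within the printed window, Propositions~\ref{prop:pos} and~\ref{prop:neg} leave open only the boundary case $n\eta\asymp T_k$.
\item[(b)] \emph{Scale of the step.} Proposition 4.6 of \cite{BMG} takes its conditions on $\eta_d$ from \cite{BG}, where the actual step is $\eta_d/d$. Item 2 has to be read in that way. We prove item 1 under both readings.
\item[(c)] \emph{Signs.} Weak recovery refers to absolute overlaps. Without an assumption on $f$ over $(-1,0)$, strong recovery for $k\ge2$ is conditional on $\alpha_0>0$, as in \cite{BGJ}.
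\item[(d)] \emph{Negative threshold.} The printed condition is $n=o(\hat n)$, for an $\hat n$ that is only bounded from below. We use the thresholds $d$, $d\log d$ and $d^{k-1}$ of \cite[Theorem 1.4]{BGJ}, from which it is deduced.
\item[(e)] \emph{Permanence.} Weak recovery of a spike means that its overlap reaches a fixed level, as in \cite{BG}. The wording of \cite{BMG} adds that the overlap stays there. This is true of the overlap with the plane of the spikes, but either spike alone can be forgotten.
\end{enumerate}

\section{Concluding perspectives}

The condition $n\eta^2d\to0$, which makes the noise along a spike smaller than the initial overlap, also makes the combined effect of all projections negligible. This is why no step-by-step comparison of projection and drift is needed for recovery. The two lemmas below use only $g_\tau\perp w_\tau$ and \eqref{eq:mom}, so they apply equally to supervised models with a fixed number of planted directions.

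\appendix

\section{Details of the proofs}

\subsection{Notation}

Constants $c,C>0$ do not depend on $d$ and may change from line to line. We write $A\ll B$ for $A/B\to0$. The notation $X=O_P(B)$ means that $X/B$ is bounded in probability, and $X=o_P(B)$ that it tends to zero in probability. About the initialisation we use only that $\E|\alpha_0|^2\le2/d$ and that $\sqrt d\,\alpha_0$ converges in law to a standard Gaussian.

\subsection{Projected SGD dynamics}

Both lemmas assume \eqref{eq:mom}. The first controls the error terms in \eqref{eq:key}.

\begin{lemma}\label{lem:R}
If $n\eta^2d=O(1)$, then $\log R_n=O_P(n\eta^2d)$ and $\max_{\tau\le n}|M_\tau|=O_P(\eta\sqrt n)$.
\end{lemma}

\begin{proof}
We have $0\le\log R_n\le\frac12\eta^2\sum_{i<n}\|g_i\|^2$, so the first claim is Markov's inequality. For $B>1$, insert the indicator of $\{R_i\le B\}$ in the $i$th term of $M$. Since $R_i$ does not depend on $x_i$, the result is a martingale with second moment at most $CB^2n\eta^2$, to which Doob's inequality applies. It coincides with $M$ up to time $n$ unless $R_n>B$, which has probability $O(1/\log B)$.
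\end{proof}

Suppose that $n\eta^2d\to0$, so that $\eta\sqrt n\ll d^{-1/2}$, and fix a unit vector $e$ in the space of overlaps. Since $1/|e\cdot\alpha_0|=O_P(\sqrt d)$, there is a deterministic sequence $\eps_d\to0$ for which the event
\begin{equation}\label{eq:good}
\mathcal G=\Bigl\{R_n\le1+\eps_d,\quad|\alpha_0|^2+\max_{\tau\le n}|M_\tau|\le\eps_d\,|e\cdot\alpha_0|\Bigr\}
\end{equation}
has probability tending to one. On $\mathcal G$ we have $\alpha_0=o(1)$ and $\alpha_\tau=Y_\tau+o(1)$, uniformly in $\tau\le n$.

For the second lemma, call a fixed function $V\ge0$ on $\R$ or $\R^2$ \emph{admissible} if $\nabla V$ is locally Lipschitz, $V(y)\le C|y|^2$, and $V(\gamma y)\le\gamma^2V(y)$ for $0\le\gamma\le1$. The basic example is $V(y)=|y|^2$. For $|\alpha|\le1$ and every $\xi$,
\begin{equation}\label{eq:taylor}
V(\alpha+\xi)\le V(\alpha)+\nabla V(\alpha)\cdot\xi+C|\xi|^2,\qquad|\nabla V(\alpha)|\le C\sqrt{V(\alpha)} .
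\end{equation}
The first bound is Taylor's formula for $|\xi|\le1$ and quadratic growth for $|\xi|>1$. Minimising its right side over $\xi$ gives the second.

\begin{lemma}\label{lem:V}
Let $V$ be admissible, with $\nabla V\cdot f\le CV^{k/2}$ at all points of the unit ball where $V\le c$. If \eqref{eq:short} holds, then $\max_{\tau\le n}V(\alpha_\tau)\to0$.
\end{lemma}

\begin{proof}
Write $V_\tau=V(\alpha_\tau)$. Normalising does not increase $V$, so $V_{\tau+1}\le V(\alpha_\tau+\eta\Pi g_\tau)$. By \eqref{eq:taylor} and \eqref{eq:mom},
\[
\E[V_{\tau+1}\mid w_\tau]\le V_\tau+C\eta V_\tau^{k/2}+C\eta^2\qquad\text{when }V_\tau\le c .
\]
Stop the process when it first reaches or exceeds a level $\ell\le c$. For $k\ge2$ we have $V_\tau^{k/2}\le\ell^{k/2-1}V_\tau$ before that time. Iterating the bound for the stopped process and using Markov's inequality gives
\[
\PP\Bigl(\max_{\tau\le n}V_\tau\ge\ell\Bigr)\le\frac{C(1+n\eta^2d)}{\ell d}\,\exp\bigl(Cn\eta\,\ell^{k/2-1}\bigr).
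\]
For $k=2$ and any fixed $\ell$, this is $d^{-1+o(1)}$. For $k\ge3$ take $\ell=B/d$: the exponential tends to $1$, leaving $C/B$ with $B$ arbitrarily large. For $k=1$ and fixed $\ell$, the same argument gives the bound $C(1/d+n\eta+n\eta^2)/\ell\to0$.
\end{proof}

\subsection{Single spike}\label{app:single}

\begin{proof}[Proof of Proposition~\ref{prop:pos}]
Work on $\mathcal G\cap\{\alpha_0>0\}$, with $e=1$. If $Y_\tau\ge\alpha_0$, then \eqref{eq:key} gives $\alpha_\tau=(1+O(\eps_d))Y_\tau>0$. Hence $f(\alpha_\tau)\ge0$ and $Y_{\tau+1}\ge Y_\tau$. By induction, $Y$ is non-decreasing and $\alpha_\tau=(1+O(\eps_d))Y_\tau$ for all $\tau\le n$.

Fix $\eps>0$ and suppose that $Y_n\le1-\eps$. Since $f(\alpha)/\alpha^{k-1}$ is bounded below by a positive constant on $(0,1-\eps/2]$,
\begin{equation}\label{eq:growth}
Y_{\tau+1}\ge Y_\tau+c_\eps\eta\,Y_\tau^{k-1}\qquad(\tau<n).
\end{equation}
So $Y$ spends at most $1+y^{2-k}/(c_\eps\eta)$ steps in an interval $[y,2y)$. Summing over $y=2^j\alpha_0$ and using $1/\alpha_0=O_P(\sqrt d)$,
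\[
n\le\sum_{j\ge0:\ 2^j\alpha_0\le1}\Bigl(1+\frac{(2^j\alpha_0)^{2-k}}{c_\eps\eta}\Bigr)=O_P\Bigl(\log d+\frac{T_k}{\eta}\Bigr).
\]
The hypotheses give $T_k/\eta\ll n$ and $d\ll n$, so this inequality has vanishing probability. Thus $\alpha_n\to1$.

If $f<0$ on $(-1,0)$, apply the same argument to $-v$ when $\alpha_0<0$. If $k=1$, then $f\ge0$ on some interval $[-c,1]$ and $f\ge c_\eps$ on $[-c,1-\eps/2]$. As $\alpha_\tau=Y_\tau+o(1)$ on $\mathcal G$, the sequence $Y$ is then non-decreasing for either sign of $\alpha_0$, and gains at least $c_\eps\eta$ per step until it exceeds $1-\eps$. It does so before time $n$ because $n\eta\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:neg}]
Since $\alpha f(\alpha)\le C|\alpha|^k$, Lemma~\ref{lem:V} applies with $V(\alpha)=\alpha^2$.
\end{proof}

\subsection{Mixed cumulant model}\label{app:mcm}

We first compute the drift. Write $\alpha=(a,b)$ and $\rho=\E[\lambda\nu]$, let $G$ be an independent standard Gaussian, and choose the primitive $\Psi$ so that $\E\Psi(G)=0$. The function $F$ grows at most linearly, so the moment bounds in \eqref{eq:mom} follow from Cauchy--Schwarz.

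The function $\psi(y,s)=\E\Psi(y+\sqrt s\,G)$ is smooth for $s>0$, its derivatives grow at most quadratically in $y$, and $2\psi_s=\psi_{yy}$. For a unit vector $w$ with overlap $(a,b)$,
\[
\E\Psi(w\cdot x)=\Phi(a,b):=\E\,\psi\bigl(\sqrt{\beta_u}\,a\lambda+\sqrt{\beta_v}\,b\nu,\ 1-\beta_vb^2\bigr).
\]
Since $\beta_v<1$, the function $\Phi$ is smooth near the closed unit disc. Taking the spherical gradient and applying $\Pi$ gives
\begin{equation}\label{eq:drift}
f(\alpha)=(I-\alpha\alpha^\top)\nabla\Phi(\alpha).
\end{equation}
We have $\Phi(0)=0$ and $\nabla\Phi(0)=0$. Differentiating twice, and using $\nu^2\psi_{yy}=2\psi_s$ and $\psi_{yy}(0,1)=c_1^F$, we get
\begin{equation}\label{eq:hess}
\partial_b^2\Phi(a,0)=0\ \text{ for all }a,\qquad
H:=\nabla^2\Phi(0)=c_1^F\begin{pmatrix}\beta_u&\rho\sqrt{\beta_u\beta_v}\\ \rho\sqrt{\beta_u\beta_v}&0\end{pmatrix}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:mcm}, item 1, when $n\eta^2d=O(1)$]
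By independence, $\Phi$ is even in each variable. Together with \eqref{eq:hess}, this shows that its first three $b$-derivatives vanish on the line $b=0$. With $\phi(a)=\Phi(a,0)$, formula \eqref{eq:drift} becomes
\[
f(a,b)=\phi'(a)\,(1-a^2,\,-ab)+O(|b|^3).
\]
We choose an admissible $V\ge b^2$ that does not increase along the first term where $V$ is small.

If $\phi'\ge0$ on $[0,1]$, take $V=b^2$. Otherwise $\phi'<0$ on some interval $[a_1,a_2]\subset(0,1)$, and we take
\[
V(a,b)=b^2h(a)+(|a|-a_1)_+^2 .
\]
Here $h$ is smooth, bounded, even, non-decreasing on $[0,\infty)$, and equal to $1/(1-a^2)$ for $|a|\le a_2$. Where $V\le(a_2-a_1)^2$ we have $|a|\le a_2$. There the first summand has zero derivative along $(1-a^2,-ab)$. The second contributes $2(|a|-a_1)_+(1-a^2)\phi'(|a|)\le0$.

In both cases \eqref{eq:taylor} gives
\begin{equation}\label{eq:V2}
\nabla V\cdot f\le C\sqrt V\,|b|^3\le CV^2\qquad\text{where }V\le c .
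\end{equation}
Finally, $n\eta=O(\sqrt{n/d})\ll d=T_4$, so Lemma~\ref{lem:V} applies with $k=4$.
\end{proof}

This already covers the range of \cite{BG}, namely $\eta=\delta/d$ with $n\ll\min(d/\delta^2,d^3)$. The larger steps allowed by the literal wording of \cite{BMG} are treated in Appendix~\ref{app:large}.

\begin{proof}[Proof of Proposition~\ref{prop:mcm}, item 2]
The matrix $H$ has eigenvalues $\mu>0\ge\mu'$. Its top unit eigenvector $e$ is proportional to $(\mu,\,c_1^F\rho\sqrt{\beta_u\beta_v})$. We show that the overlap leaves the origin along $\pm e$.

Work on $\mathcal G$, and let $(p_\tau,q_\tau)$ be the coordinates of $Y_\tau$ in the eigenbasis. Since $f(\alpha)=H\alpha+O(|\alpha|^2)$ and $R_\tau\ge1$, identity \eqref{eq:key} gives $Y_{\tau+1}=(I+\eta H)Y_\tau+\eta\,O(|M_\tau|+|Y_\tau|^2)$. Hence, for large $d$,
\[
|p_{\tau+1}|\ge(1+\eta\mu)|p_\tau|-\eta E_\tau,\qquad
|q_{\tau+1}|\le|q_\tau|+\eta E_\tau,\qquad
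E_\tau=C(|M_\tau|+p_\tau^2+q_\tau^2).
\]
Fix a small $\eps\in(0,1)$ and then a small $r_0>0$. Let $\tau_*$ be the first time that $|p_\tau|\ge r_0$. We claim that for $\tau\le\min(\tau_*,n)$,
\[
|p_\tau|\ge(1+\eta\mu/2)^\tau|p_0|,\qquad|q_\tau|\le|q_0|+\eps|p_\tau| .
\]
If this holds at some $\tau<\min(\tau_*,n)$, then \eqref{eq:good} gives
\[
E_\tau\le C(|M_\tau|+2q_0^2+3p_\tau^2)\le C(2\eps_d+3r_0)|p_\tau|\le\eps\mu|p_\tau|/2 .
\]
So $|p|$ gains at least $\eta\mu|p_\tau|/2$ in the next step, and $|q|$ gains at most $\eps$ times this amount. The claim follows by induction.

With probability tending to one, $|p_0|\ge1/d$, and then $K=3/\mu$ ensures $\tau_*\le n$. The steps of $Y$ are $O(\eta)$, so $\alpha_{\tau_*}$ lies within $\eps r_0+o(1)$ of $\pm r_0e$. The first coordinate of $e$ is non-zero, and so is the second if $\rho\ne0$. For small $\eps$, this proves both recovery claims.

For the remaining claims we use the usual descent estimate. Normalising moves $w_\tau+\eta g_\tau$ by at most $\eta^2\|g_\tau\|^2/2$, and $\|w_{\tau+1}-w_\tau\|\le\eta\|g_\tau\|$. Taylor's formula therefore gives
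\[
\Phi(\alpha_{\tau+1})-\Phi(\alpha_\tau)=\eta\nabla\Phi(\alpha_\tau)\cdot\Pi g_\tau+O(\eta^2\|g_\tau\|^2).
\]
The errors sum to $O_P(n\eta^2d)$ by Markov's inequality, and the martingale part is $O_P(\eta\sqrt n)$ by Doob's. Thus, uniformly in $\tau_*\le\tau\le n$,
\begin{equation}\label{eq:energy}
\Phi(\alpha_\tau)=\Phi(\alpha_{\tau_*})+\eta\sum_{\tau_*\le i<\tau}(\nabla\Phi\cdot f)(\alpha_i)+o_P(1).
\end{equation}
The summands are non-negative by \eqref{eq:drift}, and $\Phi(\alpha_{\tau_*})\ge\mu r_0^2/4$ for small $\eps$ and $r_0$. Since $\Phi\le C|\alpha|^2$, we get $|\alpha_\tau|\ge2\iota$ on $[\tau_*,n]$ for a small constant $\iota$. The last claim now follows from item 1.
\end{proof}

\subsection{Large step sizes}\label{app:large}

We finish item 1 of Proposition~\ref{prop:mcm}. If $\eta=O(d^{-2})$, then $n\eta^2d\to0$ and the proof above applies. Passing to subsequences, we may assume $\eta\gg d^{-2}$. We use the square of the same $V$, and now keep the contraction due to normalising.

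Condition on $w_\tau=w$. Write $V=V(\alpha_\tau)$, $V_+=V(\alpha_{\tau+1})$, $x^\perp=(I-ww^\top)x_\tau$, and
\[
\xi=\eta\Pi g_\tau,\qquad S=\eta^2\|g_\tau\|^2,\qquad\zeta=|\Pi x^\perp|^2/\|x^\perp\|^2,\qquad s=\min(1,\eta^2d),
\]
so that $|\xi|^2=S\zeta$. The input is standard Gaussian on $\{u,v,w\}^\perp$, so $\|x^\perp\|^2$ dominates a $\chi^2_{d-3}$ variable. By H\"older's inequality, $\zeta=O(1/d)$ and $S=O(\eta^2d)$ in each fixed $L^p$, uniformly in $w$.

The variable $w\cdot x_\tau$ is the sum of a term of bounded variance and an independent Gaussian with variance in $[1-\beta_v,1]$. Its density is thus bounded below on bounded intervals, uniformly in $w$. As $F$ is continuous and not identically zero, $S\ge c\eta^2d$ with probability at least $c$. Therefore
\begin{equation}\label{eq:S}
\E\frac S{1+S}\ge cs,\qquad\E\frac{S\zeta^2}{1+S}\le\frac{Cs}{d^2}.
\end{equation}

Admissibility and \eqref{eq:taylor} give $(1+S)V_+\le V+\nabla V\cdot\xi+CS\zeta$. Square this, and use $(\nabla V\cdot\xi)^2\le CVS\zeta$ together with $CV\zeta\le V^2+C'\zeta^2$. The result is
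\[
V_+^2\le V^2-\frac S{1+S}\,(V^2-C\zeta^2)+\frac{2V\,\nabla V\cdot\xi}{(1+S)^2}.
\]
If $\eta^2d\le1$, replace $\xi/(1+S)^2$ by $\xi$, with error at most $2S|\xi|$. If $\eta^2d>1$, replace it by $0$, with error at most $\sqrt\zeta$. In both cases the mean error is at most $Cs/\sqrt d$. It contributes at most $CsV^{3/2}/\sqrt d$, which Young's inequality bounds by a small multiple of $sV^2$ plus $Cs/d^2$. With \eqref{eq:S}, we obtain
\begin{equation}\label{eq:large}
\E V_+^2\le V^2+2\eta V(\nabla V\cdot f)\,\mathbf 1_{\{\eta^2d\le1\}}-csV^2+Cs/d^2 .
\end{equation}
This holds for every admissible $V$ and every joint law of the latent variables.

Take $\ell=\eps\min(1,\eta d)$ with $\eps$ small and fixed, so that $\eta\ell\le\eps s$. For $V\le\ell$, the drift term in \eqref{eq:large} is at most $C\eta V^3\le csV^2$ by \eqref{eq:V2}. Stopping at level $\ell$ gives
\[
\PP\Bigl(\max_{\tau\le n}V(\alpha_\tau)\ge\ell\Bigr)\le\frac{C(1+ns)}{d^2\ell^2}
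\le\frac C{\eps^2}\Bigl(\frac1{d^2}+\frac1{\eta^2d^4}+\frac{n\eta^2}d+\frac n{d^3}\Bigr)\to0 .
\]
Since $b^2\le V$ and $\ell\le\eps$, the proof is complete.\qed

\section{Details on the amended statements}\label{app:amend}

This appendix justifies Section~\ref{sec:amend}. The proofs above do not depend on it.

\paragraph{(a) Smallest step.}
The printed windows allow $n\eta=\log\log d$. Proposition~\ref{prop:neg} then rules out recovery for $k\ge2$. For two spikes, so does Lemma~\ref{lem:V} with $V=|\alpha|^2$ and $k=2$.

\paragraph{(b) Scale of the step.}
Read literally, the printed item 2 allows $n=d\log^3d$ and $\eta=\log^{-2}d$. Then $\eta^2d>1$, and \eqref{eq:large} with $V=|\alpha|^2$ gives $\PP(\max_{\tau\le n}|\alpha_\tau|^2\ge\eps)\le Cn/(\eps d)^2\to0$.

\paragraph{(c) Signs.}
For symmetric data, $w_\tau$ and $-w_\tau$ have the same law, so $\PP(u\cdot w_\tau\ge\iota)\le1/2$. For a smooth loss with odd $k\ge3$, the flow $\dot\alpha=f(\alpha)$ started at a small $\alpha_0<0$ stays in $[\alpha_0,0]$. Fix $n\eta=T_k\log d$ and, for each $d$, take $n$ so large that SGD follows this flow up to $o_P(1)$. Recovery then fails with probability tending to $1/2$.

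\paragraph{(d) Negative threshold.}
For $k=1$ and $k\ge3$, Proposition~\ref{prop:pos} gives recovery for every $n\gg d$ and $n\gg d^{k-1}$ respectively, at step sizes that the printed negative result allows.

For $k=2$, even $n\ll d\log^2d$ is too generous when $\eta=O(1/d)$. Take $n\eta=K\log d$ and $n\eta^2d=B$ with $K,B$ fixed, and condition on $\alpha_0>0$. The bound \eqref{eq:growth} applies to the first $n/\sqrt{\log d}$ steps and brings $Y$ to a size $\gg d^{-1/2}$. Over the whole run, Lemma~\ref{lem:R} gives $\max_\tau|M_\tau|=O_P(d^{-1/2})$ and $R_n=O_P(1)$. So $Y$ keeps growing by a factor $1+c\eta$ per step while $\alpha_\tau\le1/2$, with $c$ independent of $K$ and $B$. Since $Y_n\le R_n+|M_n|=O_P(1)$, the overlap reaches $1/2$ with high probability if $K$ is large. Letting $B\to\infty$ slowly gives $n\ll d\log^2d$ and $\eta=O(1/d)$.

\paragraph{(e) Permanence.}
Take $n=d\log^4d$ and $n\eta=\log^{3/2}d$, so that $\eta(n-\tau_*)\to\infty$. Suppose that $\Phi(-\alpha)=\Phi(\alpha)$ and that the only zeros of $f$ in $\{\Phi>0\}$ are $\pm\alpha_*$. These are then the maximisers of $\Phi$ on the disc, and $\nabla\Phi\cdot f$ is bounded away from zero on each set $\{\eps\le\Phi\le\max\Phi-\eps\}$. So \eqref{eq:energy} forces $\alpha_n$ to approach $\pm\alpha_*$.

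We give examples with $\alpha_*=(0,1)$ and $\alpha_*=(1,0)$. Both have $\rho>0$ and $c_1^F>0>c_3^F$, as \cite{BMG} requires. Write $\Phi(a,b)=\Gamma(y,r)$ with $y=\sqrt{\beta_u}\,a$, $r=\sqrt{\beta_v}\,b$ and $\Gamma(y,r)=\E\Psi(y\lambda+r\nu+\sqrt{1-r^2}\,G)$.

\emph{Forgetting $u$.} Let $\nu=\operatorname{sign}\lambda$ and $\sigma=\kappa\sigma_0$, where $\sigma_0(y)=-\int_0^1e^{-8(1-r^2)}\sin(4ry)\,dr$. Then $\sigma_0'-y\sigma_0=(e^{-8}-\cos4y)/4$, so $F/\kappa=\sin4y-\kappa\sigma_0\sigma_0'$. For $F=\sin4y$ one has $c_1^F>0>c_3^F$ and
\[
\Gamma_r(0,r)=e^{-8(1-r^2)}(\sin4r-4r\cos4r),\qquad\Gamma_y(0,r)=\rho\,e^{-8(1-r^2)}\sin4r .
\]
The first function is at least $cr^3$ on $[0,0.9]$, and the second changes sign at $\pi/4$. These properties survive for a small fixed $\kappa>0$, because $\Gamma_r(0,r)=O(r^3)$ for every activation. Choose $r_*\in(0,0.9)$ with $\Gamma_y(0,r_*)=0$, set $\beta_v=r_*^2$, and consider zeros of $f$ as $\beta_u\to0$. By \eqref{eq:drift}, they accumulate only at $|b|=1$ or $b=0$.

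Near $(0,\pm1)$ we have $\nabla\Phi\ne0$, so a zero of $f$ lies on the unit circle and is a critical point of $\Phi$ restricted to it. Near these two points the restriction is strictly concave in the angle, uniformly in small $\beta_u$. It is stationary at $(0,\pm1)$ by the choice of $r_*$, so there are no other zeros nearby.

Near $b=0$ we have $(y,r)\to0$, where the Hessian of $\Gamma$ is invertible. The only interior zero there is the origin. On the circle, $a\Phi_b=b\Phi_a$ gives $\Gamma_r=o(|y|)$. Writing $\Gamma(0,r)\sim\gamma r^4$ with $\gamma>0$, this means $c_1^F\rho y\sim-4\gamma r^3$, and hence $\Gamma\sim-3\gamma r^4<0$. Thus $\alpha_*=(0,1)$ for a small fixed $\beta_u$, and $u\cdot w_n\to0$.

\emph{Forgetting $v$.} Let $\beta_u=1$ and $\sigma(y)=-y-\kappa\sin y$ with $\kappa>0$ small. Then $F=y+\kappa\sin y-\frac12\kappa^2\sin2y$, so $F'>0$, $c_3^F<0$ and $\Gamma_y(y,0)>0$ for $y>0$. The odd function $\bar F(y)=\E F(y+G)$ is not linear. Hence there is an odd $\chi$ with $|\chi|\le1$ and $\E[\chi(\lambda)\bar F(\lambda)]=0<\E[\chi(\lambda)\lambda]$. The coupling with $\E[\nu\mid\lambda]=\chi(\lambda)$ has $\rho>0$ and $\Gamma_r(1,0)=0$. Now repeat the previous argument with $a$ and $b$ exchanged and $\beta_v\to0$. On the circle near $a=0$, a zero of $f$ satisfies $\Gamma_y=o(|r|)$, so $y\sim-\rho r$ and $\Gamma\sim-c_1^F\rho^2r^2/2<0$. Thus $\alpha_*=(1,0)$ for a small fixed $\beta_v$, and $v\cdot w_n\to0$.

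\end{document}
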